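\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Enc}{\mathbb{E}}

\title{Non-Linear Broadcast Rates of the Two-Sender Unicast Index Coding Problem with Fully-Participated Interactions and Fixed Message Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sender unicast index coding problem splits into two private sub-problems and a common one. For fully-participated interactions, Arunachala, Aggarwal, and Rajan expressed the optimal linear broadcast rate through the linear rates of these sub-problems, for every message length $t$. This paper asks how far non-linear codes can go below their formulas when $t$ is fixed and the sub-problems have optimal non-linear rates $a$, $b$, and $c$. If the receivers of the common messages know no private message, we prove the lower bound $c+\min\{a,b\}$, up to a logarithmic term. We then determine, to first order as $a,b,c$ grow in fixed proportion, which two-sender rates occur. They fill an interval whose upper end is the linear formula. Its lower end is $\max\{a+b,c+\min\{a,b\}\}$ under the above condition, and $\max\{a+b,c\}$ otherwise. This is proved for all proportions for $44$ of the $64$ interaction digraphs. For the other $20$ it is proved when $a=b$, and in general the lower end is found within a factor $6/5$. The lower bound extends to any number of senders whose messages are private or common to all, and is tight to first order for equal private rates.
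\end{abstract}

\section{Introduction}
In the index coding problem (ICP) \cite{BK}, a sender broadcasts to receivers that each want some message and already know some others. The version with several senders, each holding a part of the messages, goes back to Ong et al. \cite{SUOH}. Thapa et al. \cite{CTLO} proposed to study the two-sender unicast ICP (TUICP) through three single-sender sub-problems: one on the private messages of each sender, and one on the common messages. The side-information between the sub-problems is summarized by one of $64$ \emph{interaction digraphs}.

Arunachala et al. \cite{AAR1} completed this program for linear codes and fully-participated interactions. For every interaction digraph and every message length $t$, they gave a formula for the optimal linear rate in terms of the three single-sender linear rates. The same formulas govern non-linear codes as $t\to\infty$ \cite{CTLO,AAR2}.

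For non-linear codes with finite $t$, the formulas are upper bounds \cite{CTLO,AAR2}. They are exact in Case II-B, and also in Cases II-C, II-D, and II-E if the common sub-problem has a small enough rate \cite[Theorems 6--8]{CTLO}. (The cases are recalled in Section II.) For Case II-A and some acyclic interaction digraphs, \cite[Theorem 5]{CTLO} states that the optimal codelength is within two bits of the sum of the three single-sender codelengths. The remaining acyclic digraphs were left undecided in \cite{AAR2}.

The closest single-sender work is that of Alon et al. \cite{AHLSW}. They showed that unrelated problems can be cheaper to encode together, with a saving of about $11\%$ for many copies of the unicast $5$-cycle. Allowing many receivers to demand the same message, they also found problems with unbounded codelength and bounded cost per copy. Tahmasbi et al. \cite{TSG} showed that an edge lying on no cycle can help a non-linear code of finite length.

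This paper quantifies how far the formulas of \cite{AAR1} can be undercut at a fixed $t$. Let $a$ and $b$ be the rates of the private sub-problems and $c$ the rate of the common one. Our contributions are the following.
\begin{itemize}
\item If no interaction leaves the common sub-problem, the two-sender rate is at least $c+\min\{a,b\}$ minus a logarithmic term (Theorem \ref{thm:lower}). This also holds for partially-participated interactions. It can exceed both $a+b$ and the single-sender rate of the whole problem by a factor approaching $3/2$.
\item For $44$ interaction digraphs, we find the exact range of two-sender rates, to first order as $a,b,c$ grow in fixed proportion (Theorems \ref{thm:sink} and \ref{thm:BCD}). For the other $20$, we find it when $a=b$, and otherwise locate its lower end within a factor $6/5$ (Theorem \ref{thm:rest}).
\item For all $64$ digraphs and all proportions, we decide whether $a,b,c$ determine the two-sender rate to first order (Corollary \ref{cor:det}). They never do in Cases I and II-A. In particular, the finite-$t$ formula of \cite[Theorem 5]{CTLO} does not hold in general. This does not affect the results of \cite{CTLO} for $t\to\infty$.
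\item The lower bound extends to $s$ senders when each message is private or common to all. With equal private rates, the resulting bound is tight to first order for every interaction digraph (Theorem \ref{thm:multi}).
\end{itemize}

Our examples build on the method of \cite{AHLSW}, which combines a topological lower bound with a code made of random Hamming balls. We adapt it to unicast problems. The other borrowed tools are credited where they are used.

Section II fixes the definitions. Section III treats two senders, case by case, and Section IV treats more senders. Section V lists what remains open.

\section{Problem Formulation and Definitions}
We use the model of \cite{CTLO,AAR1}. Logarithms are to base $2$ unless a base is shown, $[n]=\{1,\dots,n\}$, and $x^+=\max\{x,0\}$. The message length $t\ge1$ is arbitrary but \emph{fixed} throughout, and asymptotic notation may depend on it.

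A unicast ICP is given by a side-information digraph $\cD$. Each vertex $v$ stands for a message $x_v\in\F_2^t$ and for the only receiver that demands it. This receiver knows $x_w$ if $(v,w)$ is an edge. In a TUICP the messages are partitioned as $\cP=(\cP_1,\cP_2,\cP_{12})$, with all parts non-empty. Sender $S_j$ holds $\cP_j\cup\cP_{12}$ and broadcasts a word of $p_j$ bits, computed from these messages by an arbitrary function $\Enc_j$. Each receiver hears both words and must decode correctly for all message values.

\begin{defn}[Optimal codelength]
The least possible $p_1+p_2$ is denoted by $\ell(\cD,\cP)$. The least number of bits needed by one sender holding all the messages is denoted by $\ell(\cD)$. The optimal broadcast rates with $t$-bit messages are $\beta_t(\cD,\cP)=\ell(\cD,\cP)/t$ and $\beta_t(\cD)=\ell(\cD)/t$.
\end{defn}

A valid single-sender encoder taking $N$ values gives $\ell(\cD)\le\lceil\log N\rceil$. Hence every valid encoder takes more than $2^{\ell(\cD)-1}$ values.

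For $S\in\{1,2,12\}$, let $\cD_S$ be the sub-digraph induced by $\cP_S$. We abbreviate
\[
\ell_S=\ell(\cD_S),\qquad R=\ell(\cD,\cP).
\]
The interaction digraph $\cH$ has the vertices $1,2,12$. For $S\ne S'$, it has the edge $S\to S'$ if $\cD$ has an edge from $\cD_S$ to $\cD_{S'}$. The interactions are \emph{fully-participated} if, for every edge $S\to S'$ of $\cH$, all receivers of $\cD_S$ know all of $\cP_{S'}$. Such a problem is determined by $\cH$ and the three sub-digraphs.

We use the cases of \cite{AAR1}, and split Case I in two. Call $j\in\{1,2\}$ \emph{linked} if $\cH$ contains both $j\to12$ and $12\to j$.
\begin{itemize}
\item Case I: $\cH$ is acyclic. It belongs to Case I-A if vertex $12$ has no outgoing edge, and to Case I-B otherwise.
\item Case II-A: $\cH$ contains $1\to2$ and $2\to1$, and vertex $12$ has no outgoing edge.
\item Cases II-B, II-C, II-D: both $1$ and $2$, only $1$, or only $2$ is linked, respectively.
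\item Case II-E: all other digraphs. Each is a directed triangle, or contains $1\to2$, $2\to1$, and an edge leaving $12$. Thus every vertex has an outgoing edge.
\end{itemize}

\begin{defn}[Limiting range]
For $a,b,c>0$, let $\cR_\cH(a,b,c)$ be the set of all $r$ with the following property. There is a sequence of TUICPs with fully-participated interactions and interaction digraph $\cH$, and a sequence of scales $\lambda\to\infty$, along which
\[
\lambda^{-1}(\ell_1,\ell_2,\ell_{12},R)\longrightarrow(a,b,c,r).
\]
\end{defn}
Since $t$ is fixed, using rates in place of codelengths gives the same set.

We write $\cA\sqcup\cA'$ for a disjoint union with no edges between its parts, and $j\cA$ for the disjoint union of $j$ copies of $\cA$. The edgeless digraph on $m$ vertices is $\cE_m$. The symbol $\oplus$ denotes bitwise XOR, with the shorter word padded by zeros.

\section{Main Results}

\begin{table*}[t]
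\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
CASE & Digraphs & Lower bound $L_\cH(a,b,c)$ & Formula $F_\cH(a,b,c)$ of \cite{AAR1} & $\cR_\cH=[L_\cH,F_\cH]$ is proved for\\ \hline
I-A, II-A & $12+4$ & $\max\{a+b,\ c+\min\{a,b\}\}$ & $a+b+c$ & all $a,b,c$\\ \hline
II-B & $4$ & $\max\{a+b,c\}$ & $\max\{a+b,c\}$ & all $a,b,c$ (known \cite{CTLO})\\ \hline
II-C & $12$ & $\max\{a+b,c\}$ & $b+\max\{a,c\}$ & all $a,b,c$\\ \hline
II-D & $12$ & $\max\{a+b,c\}$ & $a+\max\{b,c\}$ & all $a,b,c$\\ \hline
I-B & $13$ & $\max\{a+b,c\}$ & $a+b+c$ & $a=b$ or $c\le a+b-\Delta$\\ \hline
II-E & $7$ & $\max\{a+b,c\}$ & $\max\{a+b,a+c,b+c\}$ & $a=b$ or $c\le a+b-\Delta$\\ \hline
\end{tabular}
\vspace{5pt}
\caption{Limiting ranges for any fixed $t$. Here $\Delta=\min\{|a-b|,a/2,b/2\}$.}
\label{tab}
\end{table*}

Table \ref{tab} defines the functions $L_\cH$ and $F_\cH$ and summarizes this section. We first collect the tools common to all the cases.

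\subsection{General bounds}

\begin{lem}\label{lem:basic}
(i) For any number of senders, deleting a vertex lowers the optimal codelength by at least $0$ and at most $t$ bits.
(ii) $\ell(\cA\sqcup\cE_m)=\ell(\cA)+tm$.
\end{lem}
\begin{proof}
For (i), fixing the message to zero gives a code for the smaller problem. Conversely, a code for the smaller problem is extended by sending the message uncoded.

For (ii), it suffices to prove the lower bound for $m=1$. In a $p$-bit code for $\cA\sqcup\cE_1$, the $2^t$ values of the isolated message use disjoint sets of codewords. Some value uses at most $2^{p-t}$ of them, and fixing it gives a code for $\cA$.
\end{proof}

The next lemma is essentially contained in \cite{CTLO,AAR1,AAR2}. We include a short proof.

\begin{lem}\label{lem:known}
Every two-sender code has $p_j\ge\ell_j$ for $j=1,2$, and every TUICP has $R\ge\max\{\ell_1+\ell_2,\ell_{12}\}$. With fully-participated interactions, $R\le F_\cH(\ell_1,\ell_2,\ell_{12})$, and equality holds if the three sub-digraphs are edgeless.
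\end{lem}
\begin{proof}
If all messages outside $\cP_j$ are fixed, only the word of $S_j$ varies, and it is a code for $\cD_j$. If the private messages are fixed, the pair of words is a code for $\cD_{12}$. This gives the lower bounds.

Let $\cC_S$ be the codeword of an optimal code for $\cD_S$. In Cases I and II-A, send all three. In Case II-C, send $\cC_1\oplus\cC_{12}$ and $\cC_2$. Case II-D is symmetric. In Case II-B, add the first $\ell_1$ bits of $\cC_{12}$ to $\cC_1$ and the next $\ell_2$ bits to $\cC_2$, as far as they exist, and send any remaining bits directly. In Case II-E, let $z$ consist of the first $\min\{\ell_1,\ell_2,\ell_{12}\}$ bits of $\cC_{12}$. Send $\cC_1\oplus z$, $\cC_2\oplus z$, and the rest of $\cC_{12}$. Every receiver knows one of the three codewords, and so recovers the others. In each case the length is $F_\cH(\ell_1,\ell_2,\ell_{12})$.

Now let the sub-digraphs be edgeless, and write $F_\cH$ as a maximum of sums. The sums $\ell_1+\ell_2$ and $\ell_{12}$ are already lower bounds. Outside Case II-A, every other sum runs over vertices that induce an acyclic part of $\cH$. The corresponding messages then induce an acyclic part of $\cD$. With the other messages fixed, they can be decoded one after another from the broadcast alone, so the sum is at most $R$.

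In Case II-A, the broadcast determines the common messages. Once these are fixed, the word of $S_j$ is a code for the edgeless digraph $\cD_j$, and so determines $\cP_j$. Hence the broadcast determines all the messages.
\end{proof}

The following lemma turns one family of examples into a whole interval of rates.

\begin{lem}\label{lem:interp}
Fix $\cH$ and $a,b,c>0$. Suppose that a sequence of TUICPs with fully-participated interactions and interaction digraph $\cH$, and scales $\lambda\to\infty$, satisfy
\begin{equation}\label{eq:core}
\begin{split}
R+(a\lambda-\ell_1)^++(b\lambda-\ell_2)^++(c\lambda-\ell_{12})^+\\
\le r_0\lambda+o(\lambda).
\end{split}
\end{equation}
Then $[r_0,F_\cH(a,b,c)]\subseteq\cR_\cH(a,b,c)$.
\end{lem}
\begin{proof}
Put $(T_1,T_2,T_{12})=(a\lambda,b\lambda,c\lambda)$. We modify the sub-digraphs, always joining them as $\cH$ prescribes.

\emph{Resizing.} If $\ell_S\ge T_S$, replace $\cD_S$ by a minimal induced sub-digraph of codelength at least $T_S$. Otherwise add $\lceil(T_S-\ell_S)/t\rceil$ isolated vertices to $\cD_S$. By Lemma \ref{lem:basic} and (\ref{eq:core}), the new problem has $R\le r_0\lambda+o(\lambda)$ and
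\begin{equation}\label{eq:window}
T_S\le\ell_S<T_S+t\quad\text{for all }S.
\end{equation}

\emph{Interpolation.} Delete the vertices of this problem one at a time. Whenever a deletion makes some $\ell_S$ fall below $T_S$, add one new isolated vertex to $\cD_S$, and never delete it. By Lemma \ref{lem:basic}, each step preserves (\ref{eq:window}) and changes $R$ by at most $t$. At the end the sub-digraphs are edgeless, so $R=F_\cH(a,b,c)\lambda+O(1)$ by Lemma \ref{lem:known}. For any $r$ in the stated interval, some problem along the way therefore has $R=r\lambda+o(\lambda)$.
\end{proof}

\subsection{A family of single-sender problems}
We need unicast problems for which three independent copies cost hardly more than one. For $u,w\in\{+,-,0\}^d$, write $u\preceq w$ if $w_i=u_i$ whenever $u_i\ne0$.

\begin{defn}
For $n\ge1$, let $k=2^n-1$ and $d=4^{n+1}$. The vertices of $\cB_n$ are the vectors in $\{+,-,0\}^d$ with at most $k$ zeros. Receiver $u$ knows every message except $x_u$ and the messages $x_w$ with $-u\preceq w$.
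\end{defn}

The relation $-u\preceq w$ is the one that defines compatibility graphs in topological combinatorics \cite{STZ}. The lower bound below adapts the labelling in Matou\v{s}ek's proof of Kneser's conjecture \cite{Mat}. The upper bound uses Hamming balls as in \cite{AHLSW}; see \cite{BCK} for related colorings. Sharing one random choice among several copies is an idea from amortized communication complexity \cite{FKNN}.

\begin{lem}[Octahedral Tucker lemma, \cite{Mat,Zie}]\label{lem:tucker}
Let $\tau:\{+,-,0\}^d\setminus\{0\}\to\{\pm1,\dots,\pm M\}$ satisfy $\tau(-u)=-\tau(u)$ for all $u$. If there is no pair $u\preceq w$ with $\tau(u)=-\tau(w)$, then $M\ge d$.
\end{lem}

\begin{lem}\label{lem:B}
For all $n,j\ge1$,
\[
(i)~\ell(\cB_n)\ge n,\qquad (ii)~\ell(j\cB_n)\le 2n+2+4jt.
\]
\end{lem}
\begin{proof}
(i) Take a code for $\cB_n$, with codewords numbered $1,\dots,N$. Let $g(u)$ be the codeword sent when $x_u$ is the all-ones word and all other messages are zero. If $-u\preceq w$, receiver $u$ has the same side-information in the assignments defining $g(u)$ and $g(w)$, but must give different answers. Hence
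\begin{equation}\label{eq:proper}
g(u)\ne g(w)\quad\text{whenever }-u\preceq w.
\end{equation}
In particular, $g(u)\ne g(-u)$. For a vertex $u$, put
\[
\tau(u)=\begin{cases}
+(d-k-1+g(u)) & \text{if }g(u)<g(-u),\\
-(d-k-1+g(-u)) & \text{otherwise.}
\end{cases}
\]
Any other non-zero vector $u$ has between $1$ and $d-k-1$ non-zero entries. Let $\tau(u)$ be their number, with the sign of the first one. Then $\tau(-u)=-\tau(u)$ for all $u\ne0$.

Suppose $u\preceq w$ and $\tau(u)=-\tau(w)$. Negating both vectors if necessary, assume $\tau(u)>0$. If $\tau(u)\le d-k-1$, the two vectors have equally many non-zero entries. Then $u=w$, which is impossible. Otherwise both are vertices and $g(u)=g(-w)$. Since $-u\preceq-w$, this contradicts (\ref{eq:proper}). Lemma \ref{lem:tucker} now gives $d-k-1+N\ge d$, that is, $N\ge2^n$.

(ii) First consider one copy with one-bit messages. Over $\F_2$, define
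\[
\sigma=\sum_w x_w,\qquad y_i=\sum_{w:\,w_i=+}x_w\quad(i\in[d]).
\]
If $u_i=+$, then $y_i$ involves $x_u$ and no $x_w$ with $-u\preceq w$, because such $w$ have $w_i=-$. If $u_i=-$, the same is true of $\sigma+y_i$, because such $w$ have $w_i=+$. Thus, for each of the at least $d-k$ indices with $u_i\ne0$, receiver $u$ can compute $x_u+y_i$ from $\sigma$ and its side-information.

Call $z\in\F_2^d$ \emph{close} to $y$ if their Hamming distance is less than $(d-k)/2$. Given $\sigma$ and any close $z$, receiver $u$ forms the estimates $x_u+y_i+z_i$. Fewer than half of them are wrong, so a majority vote returns $x_u$.

For uniform $z$, the distance to $y$ is binomial, and takes each value with probability at most $1/\sqrt d$. It lies within $k/2$ of $d/2$ with probability at most $(k+1)/\sqrt d=1/2$. By symmetry, $z$ is close to $y$ with probability at least $1/4$.

Now treat each bit position of each copy separately. This gives $J=jt$ bits $\sigma$ and $J$ vectors $y$. Draw a list of $Q=4^JJd$ independent uniform $J$-tuples of vectors. For a given $J$-tuple of vectors $y$, the probability that no list entry is close to it in all components is at most $(1-4^{-J})^Q\le e^{-Jd}$. There are $2^{Jd}$ tuples, so some list works for all of them. Fix such a list. The sender transmits the $J$ bits $\sigma$ and the index of a suitable entry. The length is
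\[
J+\lceil\log Q\rceil=3J+\lceil\log J\rceil+2n+2\le 2n+2+4J.\qedhere
\]
\end{proof}

The two bounds differ by a factor of about $2$. The pigeonhole principle lets us work around this gap.

\begin{lem}\label{lem:A}
For every $n\ge9$ there is a digraph $\cA_n$ such that
\begin{gather*}
n\le\ell(\cA_n)\le2n+2+4t\sqrt n,\\
\ell(2\cA_n)\le\ell(3\cA_n)\le\ell(\cA_n)+O(n/\log n).
\end{gather*}
\end{lem}
\begin{proof}
Let $h=\lfloor\log_3\sqrt n\rfloor$ and $f(i)=\ell(3^i\cB_n)$. By Lemmas \ref{lem:basic} and \ref{lem:B},
\[
n\le f(0)\le\dots\le f(h)\le2n+2+4t\sqrt n.
\]
Some $i<h$ has $f(i+1)-f(i)\le(n+2+4t\sqrt n)/h$. Take $\cA_n=3^i\cB_n$.
\end{proof}

The room for a second copy can instead carry arbitrary data to receivers that know the first copy.

\begin{lem}\label{lem:carry}
Let $\cA$ be non-empty and $m=\lfloor(\ell(\cA)-1)/t\rfloor$. One sender can serve $\cA$, together with $m$ further receivers that know all the messages of $\cA$, using $\ell(2\cA)$ bits.
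\end{lem}
\begin{proof}
Let $\Enc(x,x')$ be an optimal encoder for $2\cA$, and let $W(x)$ be the set of its values as $x'$ varies. For fixed $x$, the map $x'\mapsto\Enc(x,x')$ is a valid encoder for $\cA$. Hence $|W(x)|>2^{\ell(\cA)-1}\ge2^{tm}$. The decoders of the first copy do not use $x'$, so they are correct on every word of $W(x)$.

The sender lists $W(x)$ lexicographically and transmits the word indexed by the $tm$ further message bits. A receiver that knows $x$ can form the same list and read off the index.
\end{proof}

\subsection{CASE I-A and CASE II-A}
By Lemma \ref{lem:A}, a sender can sometimes serve common receivers at almost no cost beyond that of its private receivers. We show that in the present cases the two senders cannot add up such savings. We need a small set that meets every large box. For $s=2$ this is a disperser, and the proof is the standard random choice \cite{RT}.

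\begin{lem}\label{lem:hit}
Let $0\le e_j\le p_j$ be integers for $j\in[s]$, with $p=\sum_jp_j\ge1$ and $e^*=\max_je_j$. There is a set $Z\subseteq\prod_j\F_2^{p_j}$ of size at most $p\,2^{p+e^*-\sum_je_j}$ that meets every box $\prod_jW_j$ with $W_j\subseteq\F_2^{p_j}$ and $|W_j|\ge2^{e_j}$.
\end{lem}
\begin{proof}
It suffices to meet the boxes with $|W_j|=2^{e_j}$ for all $j$. There are at most $\prod_j2^{p_j2^{e_j}}\le2^{p2^{e^*}}$ of them, and each has density $2^{\sum_je_j-p}$. Draw the stated number of points independently and uniformly. A given box is missed with probability at most $\exp(-p2^{e^*})$. By the union bound, with positive probability no box is missed.
\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
Consider any TUICP, with any type of interactions, in which no receiver of $\cD_{12}$ knows a private message. For every $t\ge1$,
\[
R\ge\ell_{12}+\min\{\ell_1,\ell_2\}-\lceil\log R\rceil-1.
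\]
\end{thm}
\begin{proof}
We turn an optimal two-sender code into a shorter code for $\cD_{12}$. For a value $z$ of the common messages, let $W_j(z)$ be the set of words sent by $S_j$ as its private messages vary. With all other messages fixed, $\Enc_j$ is a valid encoder for $\cD_j$. Hence $|W_j(z)|>2^{\ell_j-1}$.

The private messages of the two senders can be chosen independently. So every pair in $W_1(z)\times W_2(z)$ is broadcast for some message assignment with common part $z$. The decoders of $\cD_{12}$ use no private message, and therefore recover their parts of $z$ from \emph{any} such pair.

Take the set $Z$ of Lemma \ref{lem:hit} with $e_j=\ell_j-1$. It does not depend on $z$, and
\[
|Z|\le R\,2^{R-\min\{\ell_1,\ell_2\}+1}.
\]
Mapping $z$ to a point of $Z\cap(W_1(z)\times W_2(z))$ is a valid encoder for $\cD_{12}$. Thus $\ell_{12}\le\lceil\log|Z|\rceil$, which gives the claim.
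\end{proof}

\begin{thm}[Cases I-A and II-A]\label{thm:sink}
If vertex $12$ has no outgoing edge in $\cH$, then for all $a,b,c>0$,
\[
\cR_\cH(a,b,c)=\big[\max\{a+b,c+\min\{a,b\}\},\ a+b+c\big].
\]
\end{thm}
\begin{proof}
Lemma \ref{lem:known} and Theorem \ref{thm:lower} show that the range lies in this interval, since $\log R=o(\lambda)$.

For the reverse inclusion, assume by symmetry that $a\ge b$. Take $\cD_1=\cD_{12}=\cA_n$ and $\cD_2=\cE_1$. Put $l=\ell(\cA_n)$ and $\lambda=l/\min\{a,c\}$. Sender $S_1$ encodes both copies of $\cA_n$ jointly, and $S_2$ sends its private message. By Lemma \ref{lem:A}, $R\le l+o(\lambda)$. The left side of (\ref{eq:core}) is then at most
\[
(a+b+c)\lambda-l+o(\lambda)=(b+\max\{a,c\})\lambda+o(\lambda).
\]
Lemma \ref{lem:interp} completes the proof.
\end{proof}

We illustrate the two theorems with examples.

\begin{exmp}
Let $l=\ell(\cA_n)$. Take $\cD_1=\cD_2=\cA_n$ and $\cD_{12}=\cA_n\sqcup\cE_{\lfloor l/t\rfloor}$, with no interactions. Up to $o(l)$, the lower bounds $\ell_1+\ell_2$, $\ell_{12}$, and $\ell(\cD)$ all equal $2l$, while the formula $F_\cH$ gives $4l$. Theorem \ref{thm:lower} gives $R\ge3l-o(l)$. This is attained by encoding two of the copies of $\cA_n$ jointly at $S_1$ and everything else separately.
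\end{exmp}

\begin{exmp}
Let $t=1$ and $\delta_j=2\ell(j\cB_{13})-\ell(2j\cB_{13})$. By Lemma \ref{lem:B},
\[
2\delta_1+\delta_2=4\ell(\cB_{13})-\ell(4\cB_{13})\ge52-44=8.
\]
So $\delta_j\ge3$ for some $j\in\{1,2\}$. Take $\cD_1=\cD_{12}=j\cB_{13}$ and $\cD_2=\cE_1$. For every interaction digraph, $R\le\ell_1+\ell_2+\ell_{12}-3$. This contradicts the formula $R=\ell_1+\ell_2+\ell_{12}+\epsilon$, $\epsilon\in\{-2,-1,0\}$, of \cite[Theorem 5]{CTLO}.
\end{exmp}

\subsection{CASE II-B, CASE II-C, and CASE II-D}
Once the common receivers know the private messages of one sender, the savings at the two senders can add up.

\begin{thm}[Cases II-B, II-C, and II-D]\label{thm:BCD}
If $1$ or $2$ is linked in $\cH$, then for all $a,b,c>0$,
\[
\cR_\cH(a,b,c)=\big[\max\{a+b,c\},\ F_\cH(a,b,c)\big].
\]
\end{thm}
\begin{proof}
The range lies in this interval by Lemma \ref{lem:known}. For the reverse inclusion, assume by symmetry that $1$ is linked. Put $\lambda=\ell(\cA_n)/b$ and $m=\lceil a\lambda/t\rceil$, and take
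\[
\cD_1=\cE_m,\qquad\cD_2=\cA_n,\qquad\cD_{12}=\cA_n\sqcup\cE_m.
\]
Sender $S_1$ transmits the XOR of the messages of the two copies of $\cE_m$, in $tm$ bits. This serves both copies, because $1$ is linked. Sender $S_2$ encodes the two copies of $\cA_n$ jointly. Hence $R\le(a+b)\lambda+o(\lambda)$.

We have $\ell_1\ge a\lambda$, $\ell_2=b\lambda$, and $\ell_{12}\ge(a+b)\lambda$ by Lemma \ref{lem:basic}(ii). So (\ref{eq:core}) holds with $r_0=a+b+(c-a-b)^+=\max\{a+b,c\}$, and Lemma \ref{lem:interp} applies.
\end{proof}

\subsection{CASE I-B and CASE II-E}
Here neither $1$ nor $2$ is linked, and we replace the XOR by Lemma \ref{lem:carry}. Both senders now need a digraph from Lemma \ref{lem:A}. That lemma controls the codelength only within a factor of about $2$, which causes a loss when $a\ne b$.

\begin{thm}[Cases I-B and II-E]\label{thm:rest}
Let $\cH$ belong to Case I-B or II-E, let $a,b,c>0$, and put $\Delta=\min\{|a-b|,a/2,b/2\}$ and $F=F_\cH(a,b,c)$. Then
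\begin{gather*}
(i)~\cR_\cH(a,b,c)\subseteq[\max\{a+b,c\},\,F],\\
(ii)~\cR_\cH(a,b,c)\supseteq[\max\{a+b,c+\Delta\},\,F].
\end{gather*}
The two intervals coincide if $a=b$ or $c\le a+b-\Delta$. Their lower ends always differ by a factor of at most $6/5$.
\end{thm}
\begin{proof}
Part (i) follows from Lemma \ref{lem:known}. For (ii), note that vertex $12$ has an outgoing edge. By symmetry, assume that it is $12\to1$.

We first choose scales $\lambda\to\infty$ and digraphs $\cA,\cA'$ from Lemma \ref{lem:A}, whose codelengths $l,l'$ tend to infinity and satisfy
\begin{equation}\label{eq:two}
l\le a\lambda,\quad l'\le b\lambda,\quad l+l'\ge(a+b-\Delta)\lambda-o(\lambda).
\end{equation}
Let $\mu=\min\{a,b\}$. If $\Delta=|a-b|$, take $\cA=\cA'=\cA_n$ and $\lambda=\ell(\cA_n)/\mu$. Otherwise $\Delta=\mu/2$. Put $\lambda=\ell(\cA_n)/\max\{a,b\}$, and let $n'$ be the largest integer with $2n'+2+4t\sqrt{n'}\le\mu\lambda$. Then
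\[
\mu\lambda/2-o(\lambda)\le\ell(\cA_{n'})\le\mu\lambda.
\]
Take $(\cA,\cA')=(\cA_n,\cA_{n'})$ if $a>b$, and the reverse otherwise. In both situations (\ref{eq:two}) holds.

Now put $m=\lfloor(l-1)/t\rfloor$ and
\[
\cD_1=\cA,\qquad\cD_2=\cA',\qquad\cD_{12}=\cA'\sqcup\cE_m.
\]
The receivers of $\cE_m$ know $\cP_1$. So $S_1$ can serve them together with $\cD_1$ in $\ell(2\cA)$ bits, by Lemma \ref{lem:carry}. Sender $S_2$ serves both copies of $\cA'$ in $\ell(2\cA')$ bits. Thus $R\le l+l'+o(\lambda)$, while $\ell_{12}=l'+tm\ge l+l'-t$. By (\ref{eq:two}), the left side of (\ref{eq:core}) is at most
\[
\begin{split}
&(a+b)\lambda+(c\lambda-l-l')^++o(\lambda)\\
&\qquad\le\max\{a+b,c+\Delta\}\lambda+o(\lambda).
\end{split}
\]
Lemma \ref{lem:interp} gives (ii). The factor $6/5$ follows from $a+b=|a-b|+4(\mu/2)\ge5\Delta$.
\end{proof}

\begin{exmp}
Let $(a,b,c)=(1,1,2)$. With no interactions the range is $[3,4]$. With the single interaction $12\to1$ it is $[2,4]$. The linear formula gives $4$ in both situations. Thus one interaction lying on no cycle can bring the rate down to $2$, which is the value obtained when all six interactions are present.
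\end{exmp}

The theorems show exactly where a formula in the three sub-problem rates can exist for non-linear codes.

\begin{cor}\label{cor:det}
For $a,b,c>0$, the set $\cR_\cH(a,b,c)$ is a single point if and only if $\cH$ belongs to Case II-B, to Case II-C with $c\le a$, to Case II-D with $c\le b$, or to Case II-E with $c\le\min\{a,b\}$.
\end{cor}
\begin{proof}
In the listed situations $L_\cH=F_\cH$. Otherwise, Theorem \ref{thm:sink}, \ref{thm:BCD}, or \ref{thm:rest}(ii) gives an interval of positive length. For Case II-E, note that $c>\min\{a,b\}$ implies $F_\cH=c+\max\{a,b\}>\max\{a+b,c+\Delta\}$.
\end{proof}

These are the situations solved in \cite[Theorems 6--8]{CTLO}. The corollary shows that their conditions cannot be relaxed, even if an error of lower order is allowed.

\section{Extension to the multi-sender unicast ICP}
Consider $s\ge2$ senders. Sender $j$ holds a non-empty private set $\cP_j$, and all senders hold a non-empty common set $\cP_{[s]}$. There are no other messages. The sub-digraphs, their codelengths $\ell_j$ and $\ell_{[s]}$, the total codelength $R$, and the interaction digraph $\cH$ on $s+1$ vertices are defined as before. Let
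\[
U=\{j\in[s]:\ \cH\text{ has no edge }[s]\to j\}.
\]
So $U$ indexes the private sets of which the common receivers know nothing. The next theorem says that all but one of these must be paid for in addition to the common sub-problem.

\begin{thm}\label{thm:multi}
(i) With any type of interactions, $R\ge\max\{\sum_j\ell_j,\ell_{[s]}\}$. If $U$ is non-empty, then also
\[
R\ge\ell_{[s]}+\sum_{j\in U}\ell_j-\max_{j\in U}\ell_j-\lceil\log R\rceil-|U|+1.
\]
(ii) Fix $\cH$ and $a,c>0$. Consider sequences of problems with fully-participated interactions and interaction digraph $\cH$, and scales $\lambda\to\infty$, such that $\ell_j/\lambda\to a$ for all $j$ and $\ell_{[s]}/\lambda\to c$. The smallest possible limit of $R/\lambda$ is
\[
\max\{sa,\ c+(|U|-1)^+a\}.
\]
\end{thm}
\begin{proof}
(i) The first bound is proved as in Lemma \ref{lem:known}. For the second, take an optimal code and fix the messages of $\cP_j$ to zero for all $j\notin U$. Define $W_j(z)$ as in Theorem \ref{thm:lower}. Then $|W_j(z)|>2^{\ell_j-1}$ for $j\in U$, and $|W_j(z)|=1$ otherwise.

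All the private side-information of the common receivers has been fixed. Hence they decode correctly from every point of $\prod_jW_j(z)$. Apply Lemma \ref{lem:hit} with $e_j=\ell_j-1$ for $j\in U$ and $e_j=0$ otherwise. As before, $\ell_{[s]}\le\lceil\log|Z|\rceil$, which gives the claim.

(ii) By (i), no smaller limit is possible. Put $l=\ell(\cA_n)$, $\lambda=l/a$, and $m=\lfloor(l-1)/t\rfloor$, and let $\cD_j=\cA_n$ for all $j$. Let $\cD_{[s]}$ be the disjoint union of one copy of $\cE_m$ for each $j\notin U$ and, if $U$ is non-empty, one copy of $\cA_n$.

Each sender $j\notin U$ serves $\cD_j$ and its copy of $\cE_m$ by Lemma \ref{lem:carry}. If $U$ is non-empty, one sender in $U$ encodes its private copy of $\cA_n$ jointly with the common copy. The other senders serve only their private receivers. Hence
\[
R\le sl+o(l),\qquad \ell_{[s]}=\big(s-(|U|-1)^+\big)l+O(1).
\]
Resize $\cD_{[s]}$ to codelength $c\lambda+O(1)$ as in Lemma \ref{lem:interp}. This increases $R$ by at most $(c\lambda-\ell_{[s]})^++O(1)$, and yields the stated limit.
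\end{proof}

\begin{exmp}
Let $a=1$ and $c=s$, and let $\cH$ consist only of the edges $[s]\to j$ for $j\notin U$. This digraph is acyclic, so the linear formula \cite[Theorem 7]{AAR1} gives $2s$ for every $U$. For non-linear codes, the smallest limit is $s+(|U|-1)^+$. It takes each of the values $s,s+1,\dots,2s-1$ as $U$ varies.
\end{exmp}

\section{Conclusion and Future Work}
At a fixed message length, the formulas of \cite{AAR1} give only the upper end of the range of non-linear rates. Wherever we have determined the lower end, it depends on one feature of the interaction digraph: whether the common receivers know any private messages.

Three questions remain. First, in Cases I-B and II-E with $a\ne b$ and $c>a+b-\Delta$, we have not determined the lower end exactly. Our proof would give $\max\{a+b,c\}$ if Lemma \ref{lem:A} held with $\ell(\cA_n)=n+o(n)$. Second, the number of messages in our examples is doubly exponential in the codelength, and we do not know how small such examples can be. Third, Theorem \ref{thm:multi} does not cover messages shared by some but not all of the senders.

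\end{document}
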